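# On the Best Convergence Rate of Rank-Based Gaussian Mutation Algorithms for Strongly Convex Multi-Objective Problems

Claude

*Autonomous unpublished manuscript*

Abstract—**With one strongly convex objective, isotropic mutations and comparisons of objective values suffice for linear convergence. It is shown that this fails for conflicting objectives, whatever population, selection scheme and step size rule are used. The setting consists of $m$ smooth strongly convex objectives on $\mathbb R^n$, $2\le m\le n$, and algorithms that use isotropic Gaussian mutations and observe only the ranks in each objective. The target is a compact set of Pareto-optimal points that are not Pareto-optimal for fewer objectives. Starting outside the target, every such algorithm needs $\Omega\big(\frac{n-2m}{m}\ln^2(1/\varepsilon)\big)$ evaluations to get within distance $\varepsilon\to0$ if $n>2m$. For $n\le 2m$ the bound is $\Omega\big(\ln^2(1/\varepsilon)/\ln\ln(1/\varepsilon)\big)$. Conversely, an algorithm of this class with a success-based step size rule needs only $O(n\ln^2(1/\varepsilon))$ evaluations to approach a Pareto-optimal point dominating its starting point. This requires that no Pareto-optimal point for fewer objectives weakly dominates the starting point.**

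Keywords—**multi-criteria optimization, evolutionary algorithms, convergence rate, step size control, black-box complexity**

## I. Introduction

Many evolutionary algorithms (EAs) use objective function values only to decide which of two individuals is better. With a single objective this costs little. The $(1+1)$-EA with isotropic mutations and a success-based step size rule converges linearly on smooth strongly convex functions: it reaches accuracy $\varepsilon$ after $\Theta(n\ln(1/\varepsilon))$ evaluations [3], [4], [5].

Rudolph [1] asked whether this theory extends to several objectives. He studied a $(1+1)$-EA that selects by a randomly drawn objective, as proposed by Kursawe [2], on the problem
$$f(x)=(\|x\|^2,\ \|x-z\|^2)\tag{1}$$
in the plane. He obtained convergence to the Pareto set when the step size equals the distance to that set, and he observed that the mean rate is subexponential. He left open what happens for more general problems, and how the step size can be controlled when the location of the solutions is unknown.

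Later work has treated particular algorithms. Laumanns, Rudolph and Schwefel [6] examined the difficulties of the usual step size rules. Beume, Laumanns and Rudolph [7] obtained linear convergence for $(1+1)$ versions of indicator-based EAs, which use numerical objective values, and found sublinear rates for $(1+1)$ versions of NSGA-II and SPEA2. General lower bounds for comparison-based methods [8], [9] count the possible outcomes of comparisons, which gives only the order $\ln(1/\varepsilon)$ for locating one point. These results leave open whether a better step size rule or a larger population could restore linear convergence from ranks alone.

Here this question is answered. Throughout, $2\le m\le n$, and the objectives $f_1,\dots,f_m\in C^3(\mathbb R^n)$ are to be minimized and satisfy
$$\mu I\preceq\nabla^2f_j\preceq LI,\qquad \mu>0.\tag{2}$$
The Pareto set is denoted by $\mathcal X^*$.

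**Definition 1:** A *rank-based EA* starts at a point $X_0$ and generates
$$X_k=X_{\pi(k)}+s_kG_k,\qquad k\ge1,$$
with independent standard normal vectors $G_k$. The parent index $\pi(k)<k$ and the step size $s_k>0$ are functions of an independent random seed and of the signs of all differences $f_j(X_a)-f_j(X_b)$ with $a,b<k$. For a set $\mathcal K$ let $T_\varepsilon(\mathcal K)=\min\{k:\operatorname{dist}(X_k,\mathcal K)\le\varepsilon\}$. □

This is a continuous analogue of the unary unbiased, ranking-based black-box model [10], [11]. It admits unlimited archives, selection by dominance or by single objectives, success rules, mutative self-adaptation of the step size, and scale mixtures such as Cauchy mutations. The rules may be tailored to the problem. It excludes recombination, covariance adaptation, and any use of coordinates or numerical objective values.

An end point of the Pareto set can be reached by ignoring all objectives but one. The question therefore concerns points at which all objectives matter.

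**Definition 2:** A Pareto-optimal point is a *compromise* if it is not Pareto-optimal for any proper subfamily of the objectives. A point $x_0$ is *balanced* if the set $\mathcal D(x_0)=\{x:f_j(x)\le f_j(x_0)\text{ for all }j\}$ contains no Pareto-optimal point of a proper subfamily. □

In (1) the compromises form the open segment from $0$ to $z$. The point $x_0$ is balanced if $\|x_0\|<\|z\|$ and $\|x_0-z\|<\|z\|$.

Theorem 1 shows that no rank-based EA converges linearly to a compact set of compromises from outside. Theorem 2 supplies an algorithm that attains the resulting bound from a balanced starting point. For fixed $m$ and $n>2m$, the two theorems determine the optimal number of evaluations as
$$\Theta\big(n\ln^2(1/\varepsilon)\big),\qquad\varepsilon\to0,$$
where the upper constant depends on the conditioning of the problem but not otherwise on $n$. Section II describes the geometry and the algorithm, and Section III contains the proofs.

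## II. Preliminary Study

### A. The Pareto Set near a Compromise

Under (2), a point is Pareto-optimal exactly if some convex combination of the gradients vanishes there. Thus $\mathcal X^*$ consists of the minimizers $x_\lambda$ of $\sum_j\lambda_jf_j$, with $\lambda$ in the unit simplex.

**Lemma 1:** Let $\mathcal K$ be a compact set of compromises. For each $p\in\mathcal K$ there are a subspace $V\ne\{0\}$ orthogonal to all $\nabla f_j(p)$ and a linear projection $\Pi$ onto $V$ such that
$$\|\Pi\|\le C,\qquad \|\Pi(x-p)\|\le C\|x-p\|^2\quad(x\in\mathcal X^*),$$
with $C$ independent of $p$. If $n>2m$, one may take $\dim V=n-2m+2$ and $\Pi$ orthogonal.

*Proof:* Let $p=x_\lambda$. All weights are positive. Every linear relation among the gradients at $p$ is a multiple of $\lambda$, since otherwise it could be combined with $\lambda$ to give a nonnegative relation omitting one objective. Hence $\lambda$ is unique, and the span $E$ of the gradients has dimension $m-1$.

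The map $\lambda\mapsto x_\lambda$ is $C^2$. Its differential is $-H^{-1}\sum_j\nabla f_j(p)\,d\lambda_j$, where $H=\sum_j\lambda_j\nabla^2f_j(p)$. On $\sum_j d\lambda_j=0$ this differential is injective with image $S=H^{-1}E$. Compactness now gives $\|\lambda'-\lambda\|\le C\|x_{\lambda'}-p\|$ for all $\lambda'$. Taylor's formula then yields $\operatorname{dist}(x-p,S)\le C\|x-p\|^2$ on $\mathcal X^*$.

If $n>2m$, choose $V$ inside $(E+S)^\perp$. Otherwise take $V=E^\perp$ and project along $S$. This projection is $I-H^{-1}U(U'H^{-1}U)^{-1}U'$ for an orthonormal basis $U$ of $E$, so its norm is at most $1+L/\mu$. □

### B. What Ranks Reveal

The following consideration only motivates the proofs. In problem (1), let $d$ be the distance to the Pareto set. Near a compromise, a mutation of size $d$ changes the two objectives by amounts of order $d$ with opposite signs. Progress toward the Pareto set contributes only a term of order $d^2$. Ranks can detect this term only if two individuals are tied in one objective up to a fraction $d$ of the mutation size.

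Producing such a near tie by further mutations takes about $\ln(1/d)$ steps, and halving $d$ requires about $n$ near ties. Summation over all scales suggests $n\ln^2(1/\varepsilon)$. A proof of the lower bound must exclude that a population shares the cost of one near tie among many comparisons.

### C. A Step Size Rule with Repair

The *repair EA* produces near ties deliberately. It has one parameter $\omega\in(0,1]$. Generation $k\ge0$, with parent $x$ and step size $s$, proceeds as follows. Every occurrence of $G$ is a fresh standard normal vector.

1. Draw a *marker* $y=x+ns^2G$. If $f_1(y)\ge f_1(x)$, the generation fails and continues at step 4.
2. Draw $z=x+sG$ and set $\sigma=1$. Objective $1$ is *violated* if $f_1(z)>f_1(y)$. Objective $j\ge2$ is violated if $f_j(z)>f_j(x)$.
3. While some objective is violated, perform at most $\lceil k/n\rceil$ *repair steps*. In each, draw $J$ uniformly among the violated objectives, and replace $z$ by $z+\sigma sG$ if this decreases $f_J$. The steps are grouped into consecutive blocks of length $m$. After a block in which all $m$ objectives were drawn, halve $\sigma$. The generation succeeds if finally no objective is violated.
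4. After a success set $x\leftarrow z$ and $s\leftarrow \mathrm{e}\,s$. After a failure set $s\leftarrow \mathrm e^{-\omega}s$.

This is a rank-based EA. Step 3 is the algorithm of [1], used in the manner of the relaxation method for inequalities [12]. The marker provides a rank-based form of the sufficient decrease condition of direct search [13]. Step 4 is a success rule in the sense of Rechenberg [14].

## III. Analysis

### A. Near Ties Are Expensive

Fix a compact set $\mathcal K$ of compromises, a point $X_0\notin\mathcal K$, a rank-based EA, and its seed. Put
$$\ell=\ln(1/\varepsilon),\quad \eta=\varepsilon^{1/4},\quad\tau=\varepsilon^{1/3},\quad\sigma=\varepsilon^{2/3},\quad\rho=\varepsilon^{3/4},$$
and consider $N$ steps, where $\ell\le N\le\ell^3$.

In Subsections A and B, $\varepsilon$ is sufficiently small. An event is *negligible* if its probability is $O(\varepsilon^\alpha)$ for some $\alpha>0$. Constants not called absolute, and the meaning of "sufficiently small", may depend on the problem, on $\mathcal K$ and on $X_0$. They never depend on the algorithm.

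The indices $0,\dots,N$ are called *nodes*. A node $k\ge1$ is a *jump* if $s_k>\tau$, and *short* otherwise. Joining every short node to its parent gives a forest. The words *ancestor* and *descendant* refer to this forest and include the node itself. Let $\mathcal G$ be the event that $\|G_k\|\le\ell$ for all short nodes. Its complement is negligible.

Fix $j$ and write $t_k=f_j(X_k)$.

**Definition 3:** A *chain of near ties* for $f_j$ is a sequence of node triples $(a_i,b_i,e_i)$, $1\le i\le q$, such that:

- $e_i$ is short and is an ancestor of exactly one of $a_i,b_i$;
- $e_i$ is not an ancestor of any $a_h$ or $b_h$ with $h<i$;
- $|t_{a_i}-t_{b_i}|\le2\eta s_{e_i}$;
- all $t_{a_i},t_{b_i}$ lie within $\ell^5\tau$ of one common point of $f_j(\mathcal K)$. □

**Lemma 2:** There is an absolute constant $C_0$ such that, outside a negligible event, every chain of near ties has length $q\le C_0N/\ell$.

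*Proof:* *Step 1: One mutation.* No compromise minimizes $f_j$. Choose a compact interval $I$ that contains $f_j(\mathcal K)$ in its interior and does not contain $\min f_j$. On $f_j^{-1}(I)$ the gradient norm is bounded and is at least some $g_0>0$.

Call a node $k$ *regular* if $t_k\in I$ and, in case $k$ is short, also $t_{\pi(k)}\in I$ and $\|G_k\|\le\ell$. Set $\bar s_k=\min(s_k,\tau)$ and $\bar s_0=\tau$. Conditionally on the past, for $k\ge1$ and every real $y$,
$$\mathsf E\big[\,|t_k-y|^{-1/2};\ k\text{ regular}\,\big]\le A\,\bar s_k^{-1/2},\tag{3}$$
and for short $k$,
$$\mathsf E\big[\,|t_k-y|^{-1/2};\ k\text{ regular}\,\big]\le C_*\,|t_{\pi(k)}-y|^{-1/2}.\tag{4}$$
Here $A$ is a constant and $C_*\ge1$ is absolute.

To see (3), note that at each point of $f_j^{-1}(I)$ some partial derivative has modulus at least $g_0/\sqrt n$. On every line, $f_j$ has at most two monotone branches. Integration along the coordinate directions shows that $t_k$ has density $O(1/s_k)$ on $I$, which implies (3).

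To see (4), let $g$ be the gradient norm at the parent and $Z$ the component of $G_k$ along the gradient. Put $\zeta=(t_k-t_{\pi(k)})/(s_kg)$. For a regular node, $\partial\zeta/\partial Z\ge1/2$ and $|\zeta-Z|\le1$, because $\tau\ell^2\to0$. On this event $\zeta$ therefore has density at most $2\sup_{|z-\zeta|\le1}\varphi(z)$, with $\varphi$ the standard normal density. The integral of this bound against $|\zeta-y'|^{-1/2}$ is at most an absolute multiple of $|y'|^{-1/2}$, which gives (4).

*Step 2: Disjoint lineages.* A *lineage* is a sequence of regular nodes, each after the first being a short child of its predecessor. Consider $d\ge1$ disjoint lineages, listed in any order, with first nodes $k_1,\dots,k_d$ and with values $y_1,\dots,y_d$ at their last nodes. We claim that, with probability at least $1-2^{-N}$, all such lists satisfy
$$\tau\prod_{i<d}|y_{i+1}-y_i|\ \ge\ (4C_*)^{-4N}\,\ell^{-16d}\prod_{i\le d}\bar s_{k_i}.\tag{5}$$

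A *pattern* specifies the ordered list $k_1,\dots,k_d$ and the set of all other nodes of the lineages. There are at most $2^N(N+1)^d$ patterns. Fix one and follow the run. Each node of the pattern must be regular. If it is not a first node, it must be a short child of the current end of a lineage, and this determines the lineage it extends.

If one of these requirements has failed by time $k$, set $Z_k=0$. Otherwise let $Z_k^4$ be the following quotient. The numerator is the product of the $\bar s_{k_i}$ over the lineages already begun, omitting the earliest one. The denominator is the product of the gaps between the current end values of consecutive lineages in the list, counting only those already begun. Empty products equal $1$, and the gaps are almost surely nonzero.

Extending a lineage changes at most two gaps. By (4) and the Cauchy–Schwarz inequality, $Z_k$ is then multiplied by at most $C_*$ in expectation. Beginning a lineage between neighbors with end values $y',y''$ multiplies $Z_k$ by
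$$\left(\frac{\bar s_k|y'-y''|}{|t_k-y'|\,|t_k-y''|}\right)^{1/4}\le\left(\frac{\bar s_k}{|t_k-y'|}\right)^{1/4}+\left(\frac{\bar s_k}{|t_k-y''|}\right)^{1/4}.$$
With one neighbor, the factor is a single term of this kind. By (3) the expected factor is at most a constant $A'\ge1$.

Thus $\mathsf E Z_N\le C_*^NA'^d$. By Markov's inequality, the probability that $Z_N>(4C_*)^N\ell^{4d}$ for some pattern is at most $2^{-N}\sum_{d\ge1}(2A'/\ell)^d\le2^{-N}$. This proves the claim.

*Step 3: Exchanging edges.* Assume $\mathcal G$ and (5), and take a chain of length $q$. All ancestors of the $a_i,b_i$ are regular, and their values lie in an interval of length $4\ell^5\tau$. Make these ancestors into a tree by attaching their roots to a new node $o$.

Mark $o$, all $a_i,b_i$, and all branching nodes of this tree. The number $d$ of marked nodes other than $o$ is at most $4q$. Give $o$ the value $\tau$ plus the largest value of the other marked nodes.

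The *segment* of a marked node $w\ne o$ runs from just below the preceding marked node down to $w$. Let $M_w$ be the maximum of $\bar s$ on the segment. The part of the segment from a maximizing node to $w$ is a lineage, and these $d$ lineages are disjoint.

Joining each $w$ to the preceding marked node gives a spanning tree on the marked nodes. Let the length of an edge be the absolute difference of the values at its ends. The edge of $w$ then has length at most $\ell^6M_w$. This includes the edges at $o$, for which $M_w=\tau$.

For $i=q,q-1,\dots,1$, remove the edge whose segment contains $e_i$ and insert the edge $\{a_i,b_i\}$. The original tree path from $a_i$ to $b_i$ contains the segment of $e_i$. It contains no segment of an $e_h$ with $h>i$, by Definition 3. This path is therefore still intact at exchange $i$, and each exchange produces a spanning tree.

An inserted edge has length at most $2\eta M_w$, where $w$ belongs to the removed edge. Hence the product of the edge lengths of the final tree is at most $(2\eta)^q\ell^{6d}\prod_wM_w$.

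Among all spanning trees of points on a line, the path in sorted order minimizes the product of the lengths, as Kruskal's algorithm applied to their logarithms shows. For this path the product is the left side of (5), with the lineages in sorted order. Consequently
$$(2\eta)^q\,\ell^{88q}\ge(4C_*)^{-4N}.$$
Since $\ln(1/\eta)=\ell/4$, the lemma follows. □

### B. Progress Requires Near Ties

Suppose that $T_\varepsilon(\mathcal K)\le N$ and that $\mathcal G$ holds. Follow the parent map backward from the successful node $k$ until a node $r$ with $s_r>\sigma$ is met. Such a node exists because $X_0\notin\mathcal K$. As there are at most $N^2$ pairs $(r,k)$, it suffices to show that the following event is negligible, uniformly in $r$ and $k$:

$\mathcal E$: $\ s_r>\sigma$, node $k$ descends from $r$ by steps of size at most $\sigma$, and $\operatorname{dist}(X_k,\mathcal K)\le\varepsilon$.

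*The initial distance.* If $s_r>\sigma$, split the Gaussian mutation so that $X_r=X'+\sigma G'$, with $G'$ standard normal and independent of $X'$ and the past. Let $p\in\mathcal K$ be nearest to $X'$. Take $V$ and $\Pi$ from Lemma 1 and put $Y_i=\Pi(X_i-p)$.

Given $X'$, every component of $Y_r$ in $V$ is normal with variance at least $\sigma^2$. The event $\|Y_r\|<\rho$ thus has probability at most $\rho/\sigma$. On $\mathcal E\cap\mathcal G$, unless $\|G'\|>\ell$, we have $\|X_r-p\|\le\ell^5\sigma$. We may therefore condition on the run up to time $r$ and on $p$, and assume
$$\|X_r-p\|\le\ell^5\sigma,\qquad\|Y_r\|\ge\rho.$$
Since $\ell^{10}\sigma^2=o(\varepsilon)$, Lemma 1 shows that on $\mathcal E\cap\mathcal G$
$$\|Y_k\|\le C\varepsilon.\tag{6}$$

*A simulated run.* We next simulate the rest of the run while keeping most mutation components in $V$ secret. Let $P$ be the orthogonal projection onto $V$. Let $\mathcal C$ be the set of descendants of $r$, and let $\mathcal C_0\subseteq\mathcal C$ contain those reached from $r$ by steps of size at most $\sigma$, including $r$. Put $H_i=s_iPG_i$ for $i\in\mathcal C_0\setminus\{r\}$, and $H_i=0$ otherwise.

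Every node of $\mathcal C\setminus\{r\}$ is *sealed* when it is created. To *open* a node means to unseal all its ancestors. Descendants of sealed nodes are thus always sealed. An observer knows all random variables drawn so far, except $PG_i$ for the sealed nodes of $\mathcal C_0$. Define
$$\hat X_a=X_a-\sum\{H_i: i\text{ is a sealed ancestor of }a\}.$$
Let $M(a,b)$ be the largest $s_i$ among the sealed nodes $i$ that are ancestors of exactly one of $a,b$. If there are none, let $M(a,b)=0$. The simulation differs from the real run in three ways.

1. A jump from a parent $a\in\mathcal C$ is centered at $X_a-\sum_iH_i$, where $i$ runs over all ancestors of $a$. As a result, the observer knows every $\hat X_a$.
2. After each step, as long as there are $a,b,j$ with $M(a,b)>0$ and $|f_j(\hat X_a)-f_j(\hat X_b)|\le\eta M(a,b)$, the first such triple raises an *alarm*. Then $a$ is opened, and then $b$.
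3. The algorithm is given the signs of $f_j(\hat X_a)-f_j(\hat X_b)$.

All decisions in the simulation depend only on the observer's knowledge. Given that knowledge, the secret vectors are therefore independent and standard normal in $V$ at all times.

*Accuracy of the simulation.* We claim that on $\mathcal G$
$$\big|f_j(X_a)-f_j(X_b)-f_j(\hat X_a)+f_j(\hat X_b)\big|\le\eta M(a,b).\tag{7}$$
Write $X_a=\hat X_a+h+h_a$ and $X_b=\hat X_b+h+h_b$, where $h$ collects the common sealed ancestors. Then $\|h_a\|+\|h_b\|\le\ell^4M(a,b)$.

For $a\in\mathcal C$, both $X_a$ and $\hat X_a+h$ lie within $2\ell^4\tau$ of $p$. In this ball $\|P\nabla f_j\|\le2L\ell^4\tau$, since $P\nabla f_j(p)=0$. Removing $h_a$ and $h_b$ thus changes the difference of the objective values by at most $2L\ell^8\tau M(a,b)$.

If $h\ne0$, the whole path between $a$ and $b$ is sealed, so $\|\hat X_a-\hat X_b\|\le\ell^4M(a,b)$. Removing $h$ then changes the difference by at most $L\|h\|\,\|\hat X_a-\hat X_b\|\le L\ell^8\sigma M(a,b)$. Since $\ell^8\tau=o(\eta)$, inequality (7) follows.

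By (7), the algorithm receives the correct signs on $\mathcal G$ once all alarms have been processed. Moreover, the change of center in a jump alters its distribution by at most $\ell^4\sigma/\tau$ in total variation. Use the same $G_i$ for short nodes and a maximal coupling at jumps. Then the simulation and the real run coincide outside a negligible event.

When they coincide and $\mathcal G$ holds, the alarms for a fixed objective form a chain of near ties. Indeed, take for $e_i$ a node attaining $M(a_i,b_i)$. It is sealed, so it is not an ancestor of any node opened earlier. Inequality (7) gives the gap $2\eta s_{e_i}$. One of $a_i,b_i$ lies in $\mathcal C$, so both values are within $\ell^5\tau$ of $f_j(p)$.

Finally open node $k$ at time $N$. By Lemma 2, outside a negligible event the total number of openings is at most
$$B=\lfloor2mC_0N/\ell\rfloor+1.$$

*Progress per opening.* Let $R_i$ be the least value of $\|Y_a\|$ over the unsealed nodes $a\in\mathcal C_0$ after $i$ openings, kept constant after the last opening. Then $R_0\ge\rho$. By (6), the event $\mathcal E$ implies $R_B\le C\varepsilon$, up to a negligible event.

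The nodes of $\mathcal C_0$ unsealed by opening $i$ form a path. This path starts below an unsealed node of $\mathcal C_0$, whose vector $Y=y$ satisfies $\|y\|\ge R_{i-1}$. The observer knows $y$, the path and its step sizes before the opening.

First let $\nu=n-2m>0$. Then $\Pi=P$, and along the path $Y$ is a Brownian motion in dimension $\nu+2$, started at $y$ and observed at known times. Such a motion ever enters the ball of radius $\delta\|y\|$ about the origin with probability $\delta^\nu$, for $0<\delta\le1$ [15, Ch. 3]. Hence $(R_{i-1}/R_i)^{\nu/2}$ has conditional expectation at most $2$, and
$$\mathsf P\{R_B\le C\varepsilon\}\le2^B(C\varepsilon/\rho)^{\nu/2}=O\big(2^B\varepsilon^{\nu/8}\big).\tag{8}$$

Now let $n\le2m$. Stop the simulation if a visible component $G_a-PG_a$ of a short node exceeds $\ell$ in norm, which does not happen on $\mathcal G$. At any node of the path, $Y$ is normal in $V$ with a mean $y'$ and covariance $S^2I$. Here $S^2$ is the sum of the squared step sizes from the start of the path, and $\|y'-y\|\le C\ell^4S$. Projecting onto a line through $0$ and $y'$ gives
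$$\mathsf P\{\|Y\|\le\delta\|y\|\}\le\frac{C\delta\|y\|}{\max(\|y'\|,S)}\le C'\ell^4\delta.$$
Summation over the path shows that $R_i\le\delta R_{i-1}$ has conditional probability at most $\ell^8\delta$. Thus $(R_{i-1}/R_i)^{1/2}$ has conditional expectation at most $2\ell^4$, and
$$\mathsf P\{R_B\le C\varepsilon\}=O\big(\ell^{5B}\varepsilon^{1/8}\big).\tag{9}$$

Put $c=1/(160C_0)$. The bound (8) is negligible for $N=\lfloor c\nu\ell^2/m\rfloor$, and (9) is negligible for $N=\lfloor c\ell^2/(m\ln\ell)\rfloor$. The Borel–Cantelli lemma along $\ell=1,2,\dots$ and the monotonicity of $T_\varepsilon$ turn this into an almost sure statement. We have proved:

**Theorem 1:** Assume (2). Let $\mathcal K$ be a compact set of compromises and let $X_0\notin\mathcal K$. With an absolute constant $c>0$, put
$$N_\varepsilon=\begin{cases}c\,\dfrac{n-2m}{m}\,\ln^2(1/\varepsilon)&\text{if }n>2m,\\[2ex]\dfrac cm\,\dfrac{\ln^2(1/\varepsilon)}{\ln\ln(1/\varepsilon)}&\text{if }m\le n\le2m.\end{cases}$$
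Then $\mathsf P\{T_\varepsilon(\mathcal K)\le N_\varepsilon\}=O(\varepsilon^\alpha)$ for some $\alpha>0$, uniformly over all rank-based EAs. For each of them, $\liminf_{\varepsilon\to0}T_\varepsilon(\mathcal K)/N_\varepsilon\ge1$ with probability one. □

### C. One Generation of the Repair EA

The notation of the last two subsections is now released. Let $x_0\notin\mathcal X^*$ be balanced, and put $\mathcal D=\mathcal D(x_0)$ and $\mathcal K_0=\mathcal X^*\cap\mathcal D$. Then $\mathcal K_0$ is a nonempty compact set of compromises. All parents lie in $\mathcal D$, and almost surely none lies in the null set $\mathcal X^*$.

By compactness there are $g_-,g_+>0$ and $\theta\in(0,1]$ with the following properties on $\mathcal D$:

- $g_-\le\|\nabla f_j\|\le g_+$ for all $j$;
- every convex combination of $m-1$ of the unit gradients $a_j=\nabla f_j/\|\nabla f_j\|$ has norm at least $\theta$.

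For $m=2$ one has $\theta=1$. From now on, constants may depend on $m,\theta,\mu,L,g_\pm$, but not on $n$.

At $x\in\mathcal D\setminus\mathcal X^*$, write the shortest convex combination of the unit gradients as $\sum_j\lambda_ja_j=\gamma e$, with $\gamma=\gamma(x)\in(0,1]$ and $\|e\|=1$. Then $\langle a_j,e\rangle\ge\gamma$, with equality if $\lambda_j>0$. Since $\gamma\ge(1-\lambda_j)\theta-\lambda_j$,
$$\gamma\le\theta/2\quad\Longrightarrow\quad\lambda_j\ge\theta/4\ \text{ for all }j.\tag{10}$$

Progress is measured by
$$u(x)=f_1(x)-\min\{f_1(z):f_j(z)\le f_j(x)\text{ for }j\ge2\}.$$
If $z$ dominates $x$, then $u(z)\le u(x)-(f_1(x)-f_1(z))$.

**Lemma 3:** For $x\in\mathcal D\setminus\mathcal X^*$ one has $\frac\mu2\operatorname{dist}(x,\mathcal K_0)^2\le u(x)\le C\gamma(x)^2$.

*Proof:* The minimizer $\bar x$ in the definition of $u$ is unique and hence lies in $\mathcal K_0$. Strong convexity gives $u\ge\frac\mu2\|\bar x-x\|^2$. It also gives
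$$-\frac{\lambda_1u}{g_+}\ge\sum_j\lambda_j\frac{f_j(\bar x)-f_j(x)}{\|\nabla f_j(x)\|}\ge-\gamma\|\bar x-x\|+\frac{\mu\|\bar x-x\|^2}{2g_+}\ge-\frac{g_+\gamma^2}{2\mu}.$$
For $\gamma\le\theta/2$ the upper bound follows from (10). Otherwise it follows from $u\le g_+^2/(2\mu)$. □

**Lemma 4:** There are $p=p(m,\theta)\in(0,1)$ and constants $c_1,C_1>0$ with the following property. If $ns\le c_1\gamma(x)$ and at least $C_1\ln(2/\gamma(x))$ repair steps are allowed, the generation succeeds with probability at least $p$.

*Proof:* *Step 1: The initial mutations.* Put $b_j=a_j-\langle a_j,e\rangle e$, and let $Q$ be the orthogonal projection onto the span of the $b_j$. This span has dimension at most $m-1$. Write
$$h=(z-x)/s,\qquad\beta=-\langle e,h\rangle,\qquad v=Qh.$$
A number $\Lambda=\Lambda(m,\theta)\ge2/\theta$ is fixed below, and $c_1$ is chosen last.

With probability at least $1/8$, the vector $G$ of the marker satisfies $-2\le\langle a_1,G\rangle\le-1$ and $\|G\|^2\le100n$. For small $c_1$ this implies
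$$0<f_1(x)-f_1(y)\le2ns^2\|\nabla f_1(x)\|.$$
Independently, with a probability bounded below in terms of $m$ and $\Lambda$, the first $z$ satisfies $\|v\|\le1$, $\beta\ge2\Lambda$ and $\|h\|\le4\Lambda\sqrt n$. Condition on both events. It suffices to show that success then has probability at least $1/2$.

Consider the region
$$\beta\ge\Lambda,\qquad\|h\|\le5\Lambda\sqrt n.\tag{11}$$
Divide the excess of $f_j(z)$ over its threshold by $s\|\nabla f_j(x)\|$. In the region (11) the quotient equals $\langle a_j,h\rangle$ plus an error between $0$ and $2ns+Ls\|h\|^2/(2g_-)$. For small $c_1$ this error is at most $\gamma$. Hence
$$\langle a_j,h\rangle>0\ \Longrightarrow\ j\text{ is violated}\ \Longrightarrow\ \langle a_j,h\rangle>-\gamma.\tag{12}$$
If $\gamma>\theta/2$, the first $z$ has $\langle a_j,h\rangle\le1-2\Lambda\gamma\le-\gamma$ for all $j$, and the generation succeeds at once. Assume henceforth that $\gamma\le\theta/2$.

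*Step 2: Geometry of the violated objectives.* By (10), $\langle a_j,h\rangle=\langle b_j,v\rangle-\gamma\beta$, and $0$ is in the relative interior of the convex hull of the $b_j$. Each point of the relative boundary is a convex combination of at most $m-1$ of them, so it has norm at least $\theta-\gamma\ge\theta/2$. Therefore
$$\max_j\langle b_j,v\rangle\ge\tfrac\theta2\|v\|,\qquad\min_j\langle b_j,v\rangle\le-\tfrac\theta2\|v\|.\tag{13}$$
Moving the weight $\lambda_i$ from $a_i$ to $a_j$ shows likewise that $\|a_i-a_j\|\ge\theta/2$ for $i\ne j$.

Ignore the limit on the number of repair steps for now. Stop the repair when no objective is violated or when (11) fails, and then set $\sigma=0$. Before stopping, every violated $j$ satisfies
$$\langle b_j,v\rangle\ge\gamma\beta/2,\qquad\text{and so}\qquad\|v\|\ge\gamma\beta/2\ge\gamma.\tag{14}$$
Moreover, some violated $j$ satisfies $\langle b_j,v\rangle\ge\theta\|v\|/4$. If the maximum in (13) exceeds $\gamma\beta$, its maximizer is such a $j$. Otherwise every violated $j$ qualifies by (14).

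*Step 3: Drift.* In a repair step, the quotient $(f_J(z+\sigma sG)-f_J(z))/(\sigma s\|\nabla f_J(x)\|)$ differs from $\langle a_J,G\rangle$ by at most $(Ls/g_-)(\|h\|\|G\|+\|G\|^2)$. The expectation of this bound is $O(\Lambda c_1)$. So acceptance differs from the event $\langle a_J,G\rangle<0$ with probability at most $\delta$, where $\delta\to0$ as $c_1\to0$, uniformly in $n$.

Now use $\mathsf E[G;\langle a_J,G\rangle<0]=-a_J/\sqrt{2\pi}$ and the inequality $\|v+w\|\le\|v\|+\langle v,w\rangle/\|v\|+\|w\|^2/(2\|v\|)$. The exceptional event contributes at most $\sigma\sqrt\delta$ to the linear term. With $\kappa=\theta/(12m)$ and $\delta$ small, Step 2 gives for one repair step
$$\mathsf E\,\Delta\|v\|\le-\kappa\sigma+\frac{m\sigma^2}{2\|v\|},\qquad\mathsf E\|\Delta v\|\le\sqrt m\,\sigma.\tag{15}$$

Let $A=8m^3/\kappa$. Suppose first that a block starts with $\|v\|\ge A\sigma$. Its first step has drift at most $-\kappa\sigma/2$. A later step has nonpositive drift unless $\|v\|<A\sigma/2$, and this has probability at most $2m^{3/2}/A$. The drift of the block is thus at most $-\kappa\sigma/2+2m^3\sigma/A=-\kappa\sigma/4$.

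Suppose next that a block starts with $\|v\|<A\sigma$. We show that it ends by halving or stopping with probability at least some $p_1(m,\theta)>0$. By (14), initially $|\langle a_j,h\rangle|\le A'\sigma$ for all $j$, with $A'=3A$. Let $J$ be the current objective and $J'$ one not yet drawn in the block. With probability bounded below in terms of $m,\theta,A'$, the projection of $G$ onto the span of the $a_j$ is within distance $1$ of
$$8\theta^{-2}(A'+2)(a_{J'}-a_J).$$
Then $\langle a_J,G\rangle<0$ and $\langle a_{J'},G\rangle\ge A'+1$. Except with probability $\delta$ the step is accepted. Unless the repair stops, $J'$ is then violated and is drawn next with probability at least $1/m$. Repeat this $m-1$ times, enlarging $A'$ by an amount depending only on $A'$ and $\theta$ each time. For small $\delta$ this proves the assertion.

Combining both cases, there is $B=B(m,\theta)$ such that $W=\|v\|+B\sigma$ satisfies
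$$\mathsf E\,\Delta W\le-\kappa\sigma/4\tag{16}$$
over every block. The sum of $\sigma$ over all repair steps therefore has expectation at most $C_2=4m(1+B)/\kappa$, which does not depend on $\Lambda$.

Leaving (11) requires $\sum\sigma|\langle e,G\rangle|\ge\Lambda$ or $\sum\sigma\|G\|\ge\Lambda\sqrt n$. With $\Lambda=\max(8C_2,2/\theta)$, this has probability at most $1/4$.

*Step 4: Duration.* Let *stage* $i$ consist of the blocks with $\sigma=2^{-i}$, and let $N_i$ be their expected number. Let $V_i$ be the expectation of $2^i\|v\|$ at the start of stage $i$, counted as zero if the stage is not begun. By (16), $N_i\le4(V_i+B)/\kappa$.

For a block let $S$ be the sum of $\|QG\|$ over its steps, so that $\mathsf ES^2\le m^3$. In a block that causes a halving, each $j$ is violated at some time. By (14), $\langle b_j,v\rangle\ge-\sigma S$ for all $j$ at the end of this block. By (13), $\|v\|\le2\sigma S/\theta$. Bound the value of $S^2$ in this block by its sum over the whole stage. This gives
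$$V_{i+1}\le\frac4\theta\sqrt{m^3N_i}\le\frac8\theta\sqrt{m^3(V_i+B)/\kappa}.$$
As $V_0\le1$, both $V_i$ and $N_i$ are bounded by a constant $C_3$.

By (14), stage $i$ is begun with probability at most $C_32^{-i}/\gamma$. This is at most $1/8$ for some $i=O(\ln(2/\gamma))$. The earlier stages take more than $8mC_3i$ steps with probability at most $1/8$. So with probability at least $1/2$ the repair stops inside (11) within $C_1\ln(2/\gamma)$ steps, and the generation succeeds. □

The next lemma ensures that a success nearly always brings substantial progress, however large the step size is.

**Lemma 5:** For every $\delta\in(0,1)$ there is a constant $c_2>0$ such that for all $x\in\mathcal D$ and $t>0$
$$\mathsf P\{f_1(x)-c_2t<f_1(x+tG)<f_1(x)\}\le\delta.$$

*Proof:* The set $\mathcal A=\{y:f_1(y)<f_1(x)\}$ has diameter at most $d_0=2g_+/\mu$. Since $\mathsf P\{\|G\|\le r\sqrt n\}\le2r$ for all $r>0$, the claim holds if $t\sqrt n\ge2d_0/\delta$.

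Otherwise let $x^\circ$ minimize $f_1$ and put
$$\alpha=\frac{c_2t}{f_1(x)-f_1(x^\circ)}\le\frac{2Lc_2t}{g_-^2}.$$
For small $c_2$ we have $\alpha\le1/2$. By convexity, $f_1(x+tG)<f_1(x)-c_2t$ whenever $x^\circ+(x-x^\circ+tG)/(1-\alpha)$ lies in $\mathcal A$. The total variation distance between this normal vector and $x+tG$ is $O(\alpha d_0/t+\alpha\sqrt n)$. For small $c_2$ this is at most $\delta$. □

### D. The Step Size Control

The remaining argument uses a potential that penalizes badly adapted step sizes, as in [4]. Let $\omega\le p/2$, and apply Lemma 5 with $\delta=\omega/4$ and $t=ns^2$. Call a success *full* if $f_1(x)-f_1(y)\ge c_2ns^2$. A success that is not full has probability at most $\omega/4$.

By Lemma 3 there is a constant $c_3>0$ such that
$$\xi=\ln\frac{ns}{c_3\sqrt u}\le1\quad\text{implies}\quad ns\le c_1\gamma.$$
A full success with $\xi\ge-1$ decreases $\ln u$ by at least $c_4/n$, where $c_4=c_2c_3^2\mathrm e^{-2}$. Define
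$$\Psi=\Big(\frac{4n}{pc_4}+\frac12\Big)\ln u+|\xi|.$$
Since $u$ never increases, the change of $\Psi$ in one generation is at most
$$\Gamma=|\xi+\Delta\ln s|-|\xi|-\frac4p\,\mathbf 1\{\text{full success and }\xi\ge-1\}.$$
The variable $\Gamma$ is bounded, and $\Gamma\le1$. Suppose that the allowed number of repair steps meets the requirement of Lemma 4. There are three cases.

- If $\xi<-1$, then $\mathsf E\Gamma\le-p+\omega$.
- If $|\xi|\le1$, then $\mathsf E\Gamma\le1-\frac4p(p-\omega/4)\le-1$.
- If $\xi>1$, then failures and full successes both give $\Gamma\le-\omega$, so $\mathsf E\Gamma\le-\omega+2\delta$.

In every case $\mathsf E\Gamma\le-\omega/2$.

Fix a large $k$, put $k_0=\lceil\omega k/8\rceil$, and consider the generations $k_0,\dots,k-1$. If one of them allows too few repair steps, its parent has $\gamma\le2\exp(-\omega k/(8C_1n))$. Lemma 3 then gives $u_k\le C\exp(-\omega k/(4C_1n))$.

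Otherwise the drift bound holds throughout. Apply Azuma's inequality to the process stopped at the first generation with too few repair steps. Outside an event of probability exponentially small in $k$, it gives in this second case
$$\Psi_k\le\Psi_0+k_0-\frac\omega2(k-k_0)+\frac{\omega k}8\le\Psi_0+2-\frac{\omega k}8.$$
By the Borel–Cantelli lemma, almost surely $u_k\le\exp(-c_5k/n)$ for all large $k$, with a constant $c_5>0$ that also depends on $\omega$.

By Lemma 3, distance $\varepsilon$ from $\mathcal K_0$ is thus reached after $k=O(n\ln(1/\varepsilon))$ generations. These use at most $k(3+k/n)$ evaluations. All accumulation points of the parents lie in $\mathcal K_0$ and have the same objective vector, so they coincide by strict convexity. We have proved:

**Theorem 2:** Assume (2), and let $x_0\notin\mathcal X^*$ be balanced. There is $\omega_0=\omega_0(m,\theta)>0$, an absolute constant for $m=2$, such that the following holds for every $\omega\in(0,\omega_0]$ and every initial step size. With probability one, the parents of the repair EA converge to a Pareto-optimal point dominating $x_0$, and
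$$\limsup_{\varepsilon\to0}\frac{T_\varepsilon(\mathcal K_0)}{\ln^2(1/\varepsilon)}\le Cn.$$
The constant $C$ depends only on $\omega,m,\theta,\mu,L,g_-$ and $g_+$. □

Theorem 1 applies to the same set $\mathcal K_0$. For problem (1) with a balanced start outside the Pareto set, the optimal order is therefore $n\ln^2(1/\varepsilon)$ in every dimension $n\ge5$.

If the constant is of no concern, neither a balanced start nor a choice of $\omega$ is needed.

**Corollary:** For given $n$ and $m$ there is a single rank-based EA with the following property. For every problem satisfying (2), every $X_0$, and every set $\mathcal K$ containing a relative neighborhood in $\mathcal X^*$ of a compromise, almost surely $T_\varepsilon(\mathcal K)=O(\ln^2(1/\varepsilon))$, with a random constant.

*Proof:* Interleave copies $i=1,2,\dots$ of the repair EA. Copy $i$ receives the fraction $2^{-i}$ of the evaluations, starts at its own offspring $X_0+G$ with $s=1$, and uses $\omega=1/i$.

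Let $x^*$ be the compromise. As $x\to x^*$, the sets $\mathcal D(x)$ shrink to $\mathcal D(x^*)=\{x^*\}$. The Pareto sets of the proper subfamilies are compact and avoid $x^*$. So all $x$ in some ball about $x^*$ are balanced with a common $\theta$, and satisfy $\mathcal X^*\cap\mathcal D(x)\subseteq\mathcal K$. Almost surely infinitely many copies start in this ball. Theorem 2 applies to the first of them with $1/i\le\omega_0$. □

## IV. Conclusions

Rudolph [1] observed slow convergence for one algorithm on one problem. Theorem 1 shows that linear convergence to a compromise is impossible on every smooth strongly convex problem, for every algorithm that combines isotropic Gaussian mutations with the ranks of the single objectives. The same mutations converge linearly when they are selected by a weighted sum [5]. Numerical trade-offs between the objectives thus carry information that ranks cannot replace at constant cost.

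Theorem 2 shows that, from a balanced start, the cost is at most one factor $\ln(1/\varepsilon)$. It also gives a step size control that needs neither gradients nor the location of the solutions, as asked for in [1].

Several questions remain. For $n\le2m$, which includes the planar problem of [1], the bounds differ by a factor $\ln\ln(1/\varepsilon)$. The optimal dependence on $m$ and on the conditioning has not been determined, and all bounds are asymptotic in $\varepsilon$ for a fixed problem. The coupling of jumps in Section III-B uses the density of the mutations, so mutations of exactly prescribed length are not covered. Finally, it is open whether recombination or covariance adaptation, driven by ranks alone, restores linear convergence.
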